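# Index estimation under censoring when the conditional distribution is arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single-index model for the conditional distribution of a right-censored lifetime. The covariates have a bounded density on a bounded convex set. Censoring is conditionally independent and may depend on all covariates, subject to a positivity condition. The link is only assumed to be nonconstant during follow-up. Under a condition on the projections of the joint law of covariates and censoring time, one estimator is root-$n$ consistent for every such link. It attains the semiparametric bound when the model is differentiable in quadratic mean with finite information, and it converges faster than root-$n$ when the link has no locally square integrable score. The projection condition holds at every index if that joint law has two bounded derivatives in the covariates. Without any smoothness, it holds outside a set of zero three-dimensional Hausdorff measure that does not depend on the link. Hence it holds at almost every index when there are at least four covariates. We also show that an exceptional set is unavoidable.

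*Keywords:* adaptive estimation, projection theorems, semiparametric efficiency, survival analysis

## 1. Motivation and background

A single-index model (SIM) lets a response depend on the covariates through one linear combination and an unspecified link. Its appeal is that the coefficients can be estimated at the parametric rate without knowing the link. In the standard theory, however, the link is unknown only within a class of smooth functions (see [3], [8] and [10]). Other approaches use monotonicity [1], a linearity condition on the covariates [11], or a covariate density whose smoothness grows with the dimension [15].

For censored lifetimes, the conditional distribution SIM was studied by Bouaziz and Lopez [2] and by Strzalkowska-Kominiak and Cao [18], whose work is our starting point. They prove asymptotic normality of a kernel likelihood estimator. Their assumptions include three derivatives in the index, marginal independence of lifetime and censoring, and a tail condition. Covariate-dependent censoring is treated in [12] and [19]. The closest result to ours is that of Zhao, Ma and Lu [20], who attain the semiparametric bound under conditionally independent censoring. They assume four bounded derivatives of the link, of the density of the index, and of the censoring law given the index.

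To fix ideas, let $Z,C\in[0,\infty]$ be the lifetime and the censoring time. Let $X=(X_1,W)\in\mathbb R^d$, with $W\in\mathbb R^k$ and $k=d-1\ge1$. Put $U_\theta=X_1+\theta'W$ and $U=U_{\theta_0}$, where $\theta_0$ is interior to a known compact cube $\Theta\subset\mathbb R^k$. The model is
$$\mathbb P(Z\le t\mid X)=F(t|U),$$
where the link $F$ is any Markov kernel from $\mathbb R$ to $[0,\infty]$. We observe $n$ independent copies of $O=(X,Y,\delta)\sim P$, with $Y=\min(Z,C)$ and $\delta=1_{\{Z\le C\}}$.

For the centre of a symmetric law, Stone [17] showed that one estimator can reach the information bound without regularity conditions. We ask for the analogous result in the SIM. The question is not artificial: the simulation model of [2] and [18] has a singular link (see Section 5).

We assume conditionally independent censoring, a bounded covariate density on a bounded convex set, positivity, and a nonconstant link. In this setting we prove three results.

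1. Under a condition A4 on the law of $(X,C)$, one estimator is $\sqrt n$-consistent for every link. It is efficient when the model is differentiable in quadratic mean with finite information. Its error is $o_{\mathbb P}(n^{-1/2})$ when the link has no locally square integrable score.
2. Condition A4 holds at every index for twice differentiable designs. For $d\ge4$ it holds at almost every index with no smoothness at all.
3. Without A4, no estimator has a guaranteed rate of convergence, however slow.

Several ideas are borrowed. The smoothness of typical projections of a measure is classical ([4], [13], [14]), and a related statistical phenomenon appears in [6]. Our estimating function exploits the design adaptivity of local linear fitting [5]. Its weights minimize a variance under an approximate identity constraint, as in [9]. Information is handled variationally, following Huber [7], and the negative result follows the scheme of Ritov and Bickel [16]. The main new difficulty is that under censoring the rough link also enters the risk sets, so the estimating function is nonlinear in it. An exact identity, (B.2) below, overcomes this.

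Section 2 introduces the estimating function and shows that it characterizes $\theta_0$. Section 3 defines the estimator and Section 4 states the main results. Section 5 contains an example and Section 6 the conclusions. The remaining proofs are in the appendices.

## 2. Theoretical estimating function

Let $p$ be the density of $X$, and set
$$\pi_t(x)=p(x)\,\mathbb P(C\ge t|X=x),\qquad \mathcal T=\{t\in[0,\infty):\mathbb P(C\ge t)>0\}.$$
We use the following assumptions.

**A1:** $Z$ and $C$ are conditionally independent given $X$.

**A2:** $p$ is bounded and vanishes outside a bounded open convex set $\mathcal X$. For each $t\in\mathcal T$, $\pi_t$ is bounded away from zero on compact subsets of $\mathcal X$.

**A3:** For some $t\in\mathcal T$, $F(t|\cdot)$ is not a.e. constant on the open interval $\mathcal U=U(\mathcal X)$.

Without A3 the law $P$ carries no information on the index. We take a bound on $\mathcal X$ as known and rescale $X$ so that $|W_l|\le1$ and $|U_\theta|\le1$ for all $\theta\in\Theta$. We write $S=1-F$, $\Lambda(dt|u)=F(dt|u)/S(t-|u)$ and $Qf=\int f\,dQ$. The letter $K$ denotes constants that may change from line to line.

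For a function of $t\ge0$, let $\|h\|_V$ be its supremum norm plus its total variation. This norm is submultiplicative. Since $h$ is a signed mixture of indicators of initial intervals, with total mass at most $\|h\|_V$, every finite signed measure $G$ satisfies
$$\Big|\int h\,dG\Big|\le\|h\|_V\sup_t|G[0,t]|.\tag{1}$$

For a multi-index $\alpha\in\mathbb N_0^k$ define the projection
$$q^\theta_\alpha(t,u)=\int w^\alpha\pi_t(u-\theta'w,w)\,dw,\qquad q_\alpha=q_\alpha^{\theta_0}.$$
It is left-continuous in $t$, and $\|q_\alpha^\theta(\cdot,u)\|_V\le K$ because $\pi_t$ decreases in $t$.

Fix $\beta=1.48$ and put $[h]^2=\int\sup_t|h(t,u)|^2du$. We measure the roughness of the projections by
$$H(\theta)^2=\inf\sum_\alpha2^{-|\alpha|}H_\alpha^2,\qquad H_\alpha=[\dot q_\alpha]+\sup_{h\ne0}|h|^{-\beta}\big[q^\theta_\alpha(\cdot,\cdot+h)-q^\theta_\alpha-h\dot q_\alpha\big],\tag{2}$$
the infimum being over measurable functions $\dot q_\alpha$ that are left-continuous in $t$. Note that $H$ does not involve the link.

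Let $N(t)=1_{\{Y\le t,\delta=1\}}$ and $J(t)=1_{\{Y>t\}}+1_{\{Y=t,\delta=0\}}=1_{\{Z>t,\,C\ge t\}}$. Let $\varphi$ be the standard normal density, $\varphi_j(z)=z^j\varphi(z)$ and $\bar\varphi(z)=e^{-z^2/4}$. Given a bandwidth $b\le1$, a point $v\in[-1,1]$ and a measure $Q$, put $z=(U_\theta-v)/b$ and
$$N_{\alpha,j}(dt)=Q\{b^{-1}\varphi_j(z)W^\alpha N(dt)\},\qquad J_{\alpha,j}(t)=Q\{b^{-1}\varphi_j(z)W^\alpha J(t)\}.$$
We call these quantities *entries*. For $\gamma=(\alpha_1,\alpha_2,\alpha_3)$ define the signed measure
$$D_\gamma(dt,v)=\det\begin{pmatrix}N_{\alpha_1,0}(dt)&N_{\alpha_2,0}(dt)&N_{\alpha_3,1}(dt)\\J_{\alpha_1,0}(t)&J_{\alpha_2,0}(t)&J_{\alpha_3,1}(t)\\J_{\alpha_1,1}(t)&J_{\alpha_2,1}(t)&J_{\alpha_3,2}(t)\end{pmatrix}\tag{3}$$
and the discrepancy
$$T_b(Q,\theta)=\sum_\gamma2^{-|\gamma|}\int_{-1}^1\sup_t|D_\gamma([0,t],v)|\,dv.$$

For $Q=P$, A1 and multilinearity give
$$D_\gamma(dt,v)=\int\prod_{i=1}^3\frac{\varphi(z_i)\pi_t(x_i)}b\;z_3\det\big(w_i^{\alpha_1},w_i^{\alpha_2},z_iw_i^{\alpha_3}\big)_{i\le3}\,F(dt|u_1)S(t|u_2)S(t|u_3)\,dx_1dx_2dx_3.\tag{4}$$
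Here $x_i\in\mathbb R^d$, $u_i=U(x_i)$ and $z_i=(U_\theta(x_i)-v)/b$.

**Theorem 1.** *Assume A1 and A2.*

a) *We have $T_b(P,\theta_0)\le K(1+H(\theta_0)^2)b^\beta$, where $K$ depends neither on $F$ nor on $\theta_0$.*

b) *If A3 holds and $\theta\in\Theta\setminus\{\theta_0\}$, then $\liminf_{b\to0}T_b(P,\theta)>0$.*

**Proof.** a) Take $\theta=\theta_0$ and integrate out the $w_i$ in (4). The determinant becomes
$$\det\big(q_{\alpha_1}(t,u_i),\,q_{\alpha_2}(t,u_i),\,z_iq_{\alpha_3}(t,u_i)\big)_{i\le3},\qquad u_i=v+bz_i.$$
Write $q_\alpha(t,u_i)=q_\alpha(t,v)+\Delta_{\alpha i}$ and $\Delta_{\alpha i}=bz_i\dot q_\alpha(t,v)+\rho_{\alpha i}$, and expand by columns.

Terms with no $\Delta$ in the first two columns vanish, since these columns are then proportional. In any other term with exactly one $\Delta$, the remaining columns are multiples of $(1,1,1)'$ and $(z_1,z_2,z_3)'$, so $\Delta$ may be replaced by $\rho$. Hence the determinant is bounded by
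$$K(1+|z|)\sum_{i,l\le3}\big(\sup_t|\rho_{\alpha_li}|+\sup_t|\Delta_{\alpha_li}|^2\big).$$
The measure $F(dt|u_1)S(t|u_2)S(t|u_3)$ has mass at most one. By (2), the total variation of $D_\gamma$, integrated over $v$, is therefore at most $Kb^\beta(1+\sum_lH_{\alpha_l}^2)$. Now sum over $\gamma$.

b) The pair $(U,U_\theta)$ has a bounded density. Put $\kappa(dt)=\int_{\mathcal U}F(dt|u)\,du$. Then $P\{W^\alpha N(dt)1_{\{U_\theta\in dv\}}\}$ has a bounded density $n_\alpha(t,v)$ with respect to $\kappa(dt)dv$. Let $r_\alpha(t,v)$ be the Lebesgue density of $P\{W^\alpha J(t)1_{\{U_\theta\in dv\}}\}$.

The entries are convolutions of these bounded functions in $v$. So for $\gamma=(\alpha,0,0)$ the density of $D_\gamma$ converges in $L^1(\kappa(dt)dv)$ to $r_0(n_\alpha r_0-n_0r_\alpha)$.

Suppose the lower limit is zero. Then this function vanishes for all $\alpha$. Monomials determine measures on bounded sets, so for a.e. $x$, with $u=U(x)$ and $v=U_\theta(x)$,
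$$r_0(t,v)^2\pi_t(x)F(dt|u)=r_0(t,v)n_0(t,v)\pi_t(x)S(t|u)\kappa(dt).$$
Fix $s\in\mathcal T$. For a.e. $x$ with $r_0(s,v)=0$ we have $S(s|u)=0$. If $r_0(s,v)>0$, then $r_0(t,v)\ge r_0(s,v)$ on $[0,s]$, and $S(\cdot|u)$ is the unique solution on $[0,s]$ of
$$-dS=S\,(n_0/r_0)\,d\kappa,\qquad S(0-)=1.$$
Thus $S(s|U(x))$ is a.e. a function of $U_\theta(x)$. The two indices are linearly independent and $\mathcal X$ is open, so $S(s|\cdot)$ is locally a.e. constant on the interval $\mathcal U$. This contradicts A3. $\square$

## 3. Estimation

A *weight* is a family $a=(a_\gamma(t,v))$ of measurable $\mathbb R^k$-valued functions, indexed by the $\gamma$ with all $|\alpha_i|\le21$, and vanishing for $|v|>1$. Set $\|a\|=\sup_v\|a(\cdot,v)\|_V$. The estimating function and its influence function are
$$\Gamma(Q,\theta,a)=\sum_\gamma\iint a_\gamma(t,v)D_\gamma(dt,v)\,dv,\qquad\psi(o;Q,\theta,a)=\frac d{d\varepsilon}\Gamma\big((1-\varepsilon)Q+\varepsilon\boldsymbol\delta_o,\theta,a\big)\Big|_{\varepsilon=0},$$
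where $\boldsymbol\delta_o$ is the point mass at $o$. The map $\Gamma$ is a cubic form in $Q$. We write $\nabla$ for differentiation in $\theta$.

Divide $[-1,1]$ into $\lceil n^{0.1}\rceil$ equal cells, and let $\bar a$ be the cellwise average of $a$ in $v$. Set
$$\mathcal A_n=\Big\{a:\ \|a\|<\log n,\ \int\sup_t|a-\bar a|\,dv<n^{-0.03}\Big\}.$$
Let $P_n^{(1)}$ be the empirical measure of the first $\lceil n/\log n\rceil$ observations and $P_n^{(2)}$ that of the others. The estimator is computed in three steps.

1. Let $\tilde\theta_n$ minimize $\max_bb^{-\beta}T_b(P_n^{(1)},\theta)$ over $\Theta$, the maximum being over the grid of $b=2^{-j}\in[n^{-1/4},1]$.

2. Fix $b=b_n=n^{-0.34}$ and $B_n=\{\theta\in\Theta:|\theta-\tilde\theta_n|\le n^{-0.36}\}$. Consider the $a\in\mathcal A_n$ with
$$\sup_{\theta\in B_n}|\nabla\Gamma(P_n^{(1)},\theta,a)-\mathrm{Id}|<1/\log n.\tag{5}$$
Among them, choose $\hat a$ to minimize, up to $1/n$, the trace of $\hat\Sigma(a)=P_n^{(1)}\{\psi\psi'(\cdot\,;P_n^{(1)},\tilde\theta_n,a)\}$. If there is none, take $\hat a=0$.

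3. Let $\hat\theta_n$ minimize $|\Gamma(P_n^{(2)},\theta,\hat a)|$ over $B_n$.

The criteria in Step 2 depend on $a$ only through its values at the observed times, and they are continuous in $L^1(dv)$. The search can thus be restricted to a countable family of step functions, so all choices can be made measurable.

## 4. Main results

Let $e_1,\dots,e_k$ be the coordinate vectors. We need one further condition.

**A4:** $H(\theta_0)<\infty$, and $H(\theta_0+2^{-m}e_l)=O(m)$ as $m\to\infty$ for $l=1,\dots,k$.

Next we define the information bound for an arbitrary link. A *rectangle* is a set $[0,s]\times I$, with $s\in\mathcal T$ and $I\subset\mathcal U$ a compact interval. On $\mathcal T\times\mathcal U$ put
$$\nu(dt,du)=S(t|u)\Lambda(dt|u)\,du,\qquad\mu=(q_{e_1},\dots,q_{e_k})'/q_0,$$
$$V(t,u)=\int(w-\mu)(w-\mu)'\pi_t(u-\theta_0'w,w)\,dw.$$
By A2, $V$ and $V^{-1}$ are bounded on rectangles.

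We say that $F$ *has a score* if there is a function $\ell$, square integrable for $\nu$ on rectangles, such that for every $s\in\mathcal T$, in the weak sense on $\mathcal U$,
$$\partial_uS(s|u)=-S(s|u)\int_{[0,s]}\ell(t,u)\Lambda(dt|u).\tag{6}$$
The right side is read as zero where $S(s|u)=0$. Equation (6) determines $\ell$ $\nu$-a.e. For a smooth hazard rate, $\ell$ is its logarithmic derivative in $u$.

Since $\int_{[0,s]}d\Lambda/S=1/S(s|u)-1$, the Cauchy–Schwarz inequality gives
$$\Big|S(s|u)\int_{[0,s]}\ell\,d\Lambda\Big|^2\le\int_{[0,s]}\ell^2S\,d\Lambda.\tag{7}$$
So there is no score if, for some $s\in\mathcal T$, $F(s|\cdot)$ lacks a locally square integrable weak derivative.

If $F$ has no score, set $\Sigma=0$. Otherwise take rectangles $R_j\uparrow\mathcal T\times\mathcal U$ and set
$$\mathcal I_j=\int_{R_j}\ell^2V\,d\nu,\qquad\Sigma=\lim_j\mathcal I_j^{-1}.$$
By A3, $\mathcal I_j$ is positive definite for large $j$, so $\Sigma$ is always finite. Finally, let $M(dt)=N(dt)-1_{\{Y\ge t\}}\Lambda(dt|U)$. Let $P_\theta$ be the law of $O$ when $\theta_0$ is replaced by $\theta$, with $F$ and the law of $(X,C)$ held fixed.

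**Theorem 2.** *Assume A1–A4.*

a) *For every $c>0$,*
$$\limsup_nE\min\big(n|\hat\theta_n-\theta_0|^2,c\big)\le\operatorname{tr}\Sigma.$$
*In particular, $\hat\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$.*

b) *If $F$ has no score, or more generally if $\Sigma=0$, then $\hat\theta_n-\theta_0=o_{\mathbb P}(n^{-1/2})$.*

c) *Suppose that $F$ has a score with $\int\ell^2q_0\,d\nu<\infty$, and that $P_\theta$ is differentiable in quadratic mean at $\theta_0$ with the usual score $\dot\ell=W\int\ell(t,U)M(dt)$. Put $\ell^*=\int\ell(t,U)(W-\mu(t,U))M(dt)$. Then $\Sigma=(P\ell^*\ell^{*\prime})^{-1}$,*
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\Sigma\ell^*(O_i)+o_{\mathbb P}(1)\to\mathcal N(0,\Sigma),$$
*and $\hat\Sigma(\hat a)\to\Sigma$ in probability.*

The function $\ell^*$ is the efficient score of the model; see equation (4) in [20].

**Theorem 3.** *Fix a law of $(X,C)$ satisfying A2.*

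a) *If each $\pi_t$ is twice continuously differentiable on $\mathbb R^d$, with derivatives bounded uniformly in $t$, then A4 holds at every $\theta_0$.*

b) *In general, A4 holds outside a Borel subset of $\Theta$ of three-dimensional Hausdorff measure zero, which depends only on the law of $(X,C)$.*

*Hence, if $d\ge4$, then for Lebesgue-almost every $\theta_0$ the conclusions of Theorem 2 hold under A1 for every link satisfying A3.*

**Theorem 4.** *Let $d\ge2$, let $\check\theta_n$ be any estimator and let $r_n\to0$. There is a model satisfying A1–A3 in which $\check\theta_n-\theta_0$ is not $O_{\mathbb P}(r_n)$. It can be chosen with no censoring, binary $Z$, a continuous link, and $p$ continuous and bounded away from zero on $\mathcal X$.*

**Remark 1.** The exceptional set in Theorem 3 has dimension at most three however many covariates there are. For $d\le3$, part b) is vacuous and only part a) is informative.

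**Remark 2.** Retaining each observation with a probability that depends only on $X$ preserves A1, the link and the index. Unbounded covariates can therefore be handled by thinning the sample to a ball. The matrix $\Sigma$ then refers to the thinned model.

## 5. An example

In Model 1 of [18], taken from [2], there are four normal mixture covariates, $C$ is an independent exponential variable, and $Z|X\sim\mathcal N(U,|U|)$. Replace $(Z,C)$ by $(e^Z,e^C)$. Thin the sample with a smooth probability that is positive exactly on an open ball around the origin. Then A1–A3 hold, and A4 holds by Theorem 3 a).

With $\Phi$ the standard normal distribution function,
$$S(1|u)=\Phi\big(\operatorname{sgn}(u)|u|^{1/2}\big).$$
Its derivative is not square integrable at zero. If $|U|$ is read as a standard deviation, $S(1|\cdot)$ has a jump instead. In both cases the link has no score, so Theorem 2 b) gives an error $o_{\mathbb P}(n^{-1/2})$. The positive asymptotic variances tabulated in [18] for this model therefore do not bound the attainable precision.

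## 6. Conclusions

Under A1–A4, no regularity of the link is needed for $\sqrt n$-estimation of the index. The same estimator is efficient in the differentiable case and converges faster for links without a score. With at least four covariates, smoothness of the covariate and censoring laws is also unnecessary, outside a null set of indices.

The results are asymptotic for a fixed law. The tuning constants were chosen for the proofs, and we make no claim about computation or finite samples. We have not determined the exact rate when $\Sigma=0$. Discrete covariates, and nonsmooth designs with $d=2$ or $3$, are not covered.

## Appendix A. Proof of Theorem 2

Write $\psi_a=\psi(\cdot\,;P,\theta_0,a)$. Since $U_\theta$ has a bounded density, the $m$th $\theta$-derivatives of the entries under $P$ have supremum and total variation $O(b^{-m})$. Together with (1), this gives
$$|\Gamma|\le K\|a\|T_b,\qquad|\nabla^m\Gamma|\le K\|a\|b^{-m},\qquad|\psi|\le K\|a\|,\qquad|\nabla\psi|\le K\|a\|/b.\tag{A.1}$$

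The proof rests on two lemmas. The first, proved in Appendix B, shows that good weights exist for every link.

**Lemma 1.** *Assume A1–A4 and let $\eta>0$. There are a constant $K$ and, for all small $b$, weights $a_b$ such that:*

i) *$\|a_b\|\le K$, and $\int\sup_t|a_b(t,v+h)-a_b(t,v)|\,dv\le K(b^{1/10}+b^{-1/10}|h|)$ for all $h$;*

ii) *$\nabla\Gamma(P,\theta_0,a_b)=\mathrm{Id}$, and $|\nabla^2\Gamma(P,\theta,a_b)|\le K/b$ for $|\theta-\theta_0|\le b^{1.05}$;*

iii) *$P|\psi_{a_b}|^2\le\operatorname{tr}\Sigma+\eta$.*

**Lemma 2.** *Assume A2, and let $P_n$ be either $P_n^{(1)}$ or $P_n^{(2)}$. Then:*

i) *$b^{-\beta}|T_b(P_n,\theta)-T_b(P,\theta)|=o_{\mathbb P}(1)$, uniformly over $\Theta$ and the grid of Step 1;*

ii) *for $b=b_n$, $|\nabla\Gamma(P_n,\theta,a)-\nabla\Gamma(P,\theta,a)|=o_{\mathbb P}(1/\log n)$, uniformly over $\Theta\times\mathcal A_n$;*

iii) *for $b=b_n$, $P_n\{\psi\psi'(\cdot\,;P_n,\theta,a)\}-P\psi_a\psi_a'=o_{\mathbb P}(1)$, uniformly over $a\in\mathcal A_n$ and $|\theta-\theta_0|\le n^{-0.36}$.*

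**Proof of Theorem 2.** Statements about random quantities below hold with probability tending to one.

*The preliminary estimator.* By Theorem 1 a) and Lemma 2 i), for a suitable constant $K$ the estimator $\tilde\theta_n$ belongs to
$$\{\theta\in\Theta:T_b(P,\theta)\le Kb^\beta\text{ for all }b\text{ in the grid}\}.$$
These sets are compact and decrease with $n$. By Theorem 1 their intersection is $\{\theta_0\}$. Hence $\epsilon=|\tilde\theta_n-\theta_0|\to0$ in probability.

Let $b$ be the smallest grid point with $b^{1.05}\ge\epsilon$. Lemma 1 ii) and (A.1) give
$$\epsilon/2\le|\Gamma(P,\tilde\theta_n,a_b)-\Gamma(P,\theta_0,a_b)|\le Kb^\beta\le K(\epsilon^{1.4}+n^{-0.37}).$$
Thus $\epsilon\le Kn^{-0.37}$. From now on $b=b_n$. The set $B_n$ contains the ball of radius $n^{-0.36}/2$ about $\theta_0$, and lies within the ball of radius $b^{1.05}=n^{-0.357}$.

*The selected weight.* By Lemma 1 i), $\int\sup_t|a_b-\bar a_b|\,dv=O(n^{-0.034})$, so $a_b\in\mathcal A_n$. By Lemma 1 ii) and Lemma 2 ii), $a_b$ satisfies (5). Since $\eta$ is arbitrary, Lemma 2 now yields
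$$P|\psi_{\hat a}|^2\le\operatorname{tr}\Sigma+o_{\mathbb P}(1),\qquad\sup_{\theta\in B_n}|\nabla\Gamma(Q,\theta,\hat a)-\mathrm{Id}|\le\frac2{\log n}\quad\text{for }Q=P,\ P_n^{(2)}.\tag{A.2}$$

*Linearization.* Given the first sample, $\Gamma(P_n^{(2)},\theta_0,\hat a)$ is a V-statistic of degree three. Its kernel is bounded by
$$K\|\hat a\|\,b^{-2}\exp\Big\{-c\sum_{i<j\le3}(U_i-U_j)^2/b^2\Big\}$$
for some $c>0$. Up to the factor $\|\hat a\|$, the second and third Hoeffding components have standard deviations $O(n^{-1}b^{-1/2})$ and $O(n^{-3/2}b^{-1})$. The diagonal terms have absolute mean $O((nb)^{-1})$, up to the same factor. Moreover, $|\Gamma(P,\theta_0,\hat a)|\le Kb^\beta\log n$, and $b^\beta=n^{-0.5032}$. Therefore
$$\Gamma(P_n^{(2)},\theta_0,\hat a)=P_n^{(2)}\psi_{\hat a}+o_{\mathbb P}(n^{-1/2})=O_{\mathbb P}(n^{-1/2}).$$

By (A.2), $\theta\mapsto\theta-\Gamma(P_n^{(2)},\theta,\hat a)$ is a contraction on $B_n$. It maps the ball of radius $2|\Gamma(P_n^{(2)},\theta_0,\hat a)|$ about $\theta_0$ into itself. So $\hat\theta_n$ is the unique zero of the estimating function in $B_n$, and
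$$\hat\theta_n-\theta_0=-P_n^{(2)}\psi_{\hat a}+o_{\mathbb P}(n^{-1/2}).\tag{A.3}$$
Conditioning on the first sample and using (A.2) proves a) and b).

*Efficiency.* We first show that $P\psi_{\hat a}\dot\ell'\to-\mathrm{Id}$ in probability. Take $s_n=2^{-m}\in(n^{-1/2}/2,n^{-1/2}]$ and $\theta_n=\theta_0+s_ne_l$. By Theorem 1 a) and A4, both $\Gamma(P_{\theta_n},\theta_n,\hat a)$ and $\Gamma(P,\theta_0,\hat a)$ are $o(s_n)$. By (A.2), it follows that
$$\Gamma(P_{\theta_n},\theta_n,\hat a)-\Gamma(P,\theta_n,\hat a)=-s_ne_l+o(s_n).\tag{A.4}$$

The total variation distance between $P_{\theta_n}$ and $P$ is $O(s_n)$. So their entries differ, in supremum and total variation, by at most a function of $v$ with supremum $O(s_n/b)$ and integral $O(s_n)$. Expanding the cubic form and using (A.1), the left side of (A.4) equals
$$(P_{\theta_n}-P)\psi_{\hat a}+O(s_n^2b^{-1}\log n).$$
Differentiability in quadratic mean gives, uniformly over bounded $f$,
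$$(P_{\theta_n}-P)f=s_nPf\dot\ell_l+o(s_n)(Pf^2)^{1/2}+O(s_n^2)\sup|f|.$$
The claim follows.

Next let $h(t,u)$ be bounded and vanish unless $S(t|u)\ge c$, for some $c>0$. Consider the link whose density with respect to $F(dy|u)$ is
$$1+\varepsilon\Big\{h(y,u)-\int_{[0,y]}h(t,u)\Lambda(dt|u)\Big\},\qquad h(\infty,u)=0.$$
It produces the law $P^\varepsilon=(1+\varepsilon\int h\,dM)P$. By Theorem 1 a), the cubic polynomial $\varepsilon\mapsto\Gamma(P^\varepsilon,\theta_0,\hat a)$ is $O(b^\beta\log n)$ on a fixed neighbourhood of zero. Hence so is its derivative at zero, which is $P\{\psi_{\hat a}\int h\,dM\}$.

Such functions $h$ are dense in $L^2(q_0\,d\nu)$, and $P(\int h\,dM)^2=\int h^2q_0\,d\nu$. Since $\dot\ell-\ell^*=\int\ell\mu\,dM$, we obtain $P\psi_{\hat a}\ell^{*\prime}\to-\mathrm{Id}$. Also $P\ell^*\ell^{*\prime}=\int\ell^2V\,d\nu=\Sigma^{-1}$. By (A.2),
$$P|\psi_{\hat a}+\Sigma\ell^*|^2\le\operatorname{tr}\Sigma-2\operatorname{tr}\Sigma+\operatorname{tr}\Sigma+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$
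Part c) now follows from (A.3) and Lemma 2 iii). $\square$

**Proof of Lemma 2.** Put $r=(nb)^{-1/2}$, and let $\lesssim$ hide constants and powers of $\log n$. By the *error* of an entry we mean its value under $P_n$ minus its value under $P$.

With probability at least $1-n^{-2}$, Bernstein's inequality gives the following bounds, both for the entries and for $b$ times their first derivatives.

- The empirical entries have bounded supremum and total variation.
- The error of a $J$-entry is $\lesssim r$.
- The error of an $N$-entry on a time interval $E$ is $\lesssim r\,m(E)^{1/2}+r^2$. Here $m(E)=P\{b^{-1}\bar\varphi(z)N(E)\}$ is a measure of bounded mass.

These bounds hold simultaneously for all $\theta$, $v$, $t$, $E$, all $|\alpha|\le n$ and all bandwidths used. Indeed, a union bound applies to polynomial grids in $(\theta,v)$ and to polynomially many brackets in time. The brackets are formed from the quantiles of $Y$, with the quantile points treated separately.

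Telescoping the products in (3) and using (1) gives $|T_b(P_n,\theta)-T_b(P,\theta)|\lesssim r$; the terms with $|\gamma|>n$ are exponentially small. On the grid, $rb^{-\beta}\le n^{-0.005}$. This proves i).

For ii), let $e$ be the error of an $N$-entry. Suppose $\|h\|_V\lesssim1$ and $\sup|h|\le\eta$. For $0<y<\eta$, the sets $\{h>y\}$ and $\{h<-y\}$ together consist of $k_y$ disjoint intervals, with $\int k_y\,dy\lesssim1$. Two applications of the Cauchy–Schwarz inequality give
$$\Big|\int h\,de\Big|\lesssim\int_0^\eta\big(rk_y^{1/2}+r^2k_y\big)dy\lesssim r\eta^{1/2}+r^2.\tag{A.5}$$

Expand $b\{\nabla\Gamma(P_n,\theta,a)-\nabla\Gamma(P,\theta,a)\}$ in the errors. By (A.5), the terms with at least two errors are $\lesssim r^{3/2}$. In the linear terms write $a=\bar a+(a-\bar a)$. By (A.5) and Jensen's inequality, $a-\bar a$ contributes $\lesssim rn^{-0.015}+r^2$.

The weight $\bar a$ is a signed mixture, of total mass $\lesssim n^{0.1}$, of indicators of products of an initial time interval and a cell. For each such indicator the linear term has the form $(P_n-P)f$ with $|f|\le K$, because integration over $v$ removes the factor $1/b$. By Hoeffding's inequality and the same grids, these terms are uniformly $\lesssim n^{-1/2}$. Altogether the error in ii) is
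$$\lesssim b^{-1}\big(r^{3/2}+rn^{-0.015}+n^{-0.4}\big)\lesssim n^{-0.005}.$$

For iii), the entry bounds, (1) and (A.1) give
$$\sup_o|\psi(o;P_n,\theta,a)-\psi_a(o)|\lesssim r+n^{-0.02},\qquad E\sup_a|P_n\psi_a|\lesssim r.$$
Since $P\psi_a=0$ and $|\psi_a|\lesssim1$, symmetrization and the contraction principle yield $E\sup_a|(P_n-P)(c'\psi_a)^2|\lesssim r$ for each $c\in\mathbb R^k$. Polarization completes the proof. $\square$

## Appendix B. Proof of Lemma 1

**Dual polynomials.** Fix $L\in\{1,21\}$. On a rectangle, the matrix $(q_{\alpha+\alpha'}(t,v))_{|\alpha|,|\alpha'|\le L}$ is uniformly positive definite. Indeed, by A2 each slice $\{U=v\}$ contains a ball of fixed radius on which $\pi_t$ is uniformly bounded below.

The rows of the inverse matrix define polynomials $g$ and $f=(f_1,\dots,f_k)'$ in $w$, with coefficients depending on $(t,v)$, such that for $|\alpha|\le L$
$$\int w^\alpha g\;\pi_t(v-\theta_0'w,w)\,dw=1_{\{\alpha=0\}},\qquad\int w^\alpha f_l\;\pi_t(v-\theta_0'w,w)\,dw=1_{\{\alpha=e_l\}}.$$
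For $L=1$ we have $f=V^{-1}(w-\mu)$. On a rectangle the coefficients are bounded in $\|\cdot\|_V$. By (2), their increments under a shift $h$ of $v$ are $O(|h|)$ in the norm $[\,\cdot\,]$.

Let $A(t,v)$ be a $k\times k$ matrix function supported in a rectangle. Let $a[A]$ be the weight obtained by replacing $w^{\alpha_1},w^{\alpha_2},w^{\alpha_3}$ in the columns of (3) by $Af,g,g$.

**Frozen derivatives.** Consider a $J$-entry built on the polynomial $\sum c_{\alpha'}w^{\alpha'}$. Its $\theta$-derivative of multi-order $\alpha$ at $\theta_0$ is
$$b^{-|\alpha|}\int\varphi_j^{(|\alpha|)}(z)\sum_{\alpha'}c_{\alpha'}q_{\alpha+\alpha'}(t,v+bz)\,S(t|v+bz)\,dz.$$
For an $N$-entry, $S$ is replaced by $F(dt|\cdot)$. To *freeze* such an expression means to replace $q(t,v+bz)$ by $q(t,v)$. By (2), freezing changes a $J$-entry in supremum norm, and an $N$-entry in total variation, by a quantity with $L^2(dv)$ norm $O(b^{1-|\alpha|})$.

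Put $S_j=\int\varphi_j(z)S(t|v+bz)\,dz$, and define $F_j(dt)$ likewise. By duality, all frozen derivatives of orders $1,\dots,L$ of the last two columns vanish. For the column built on $f_l$, the only nonzero frozen derivative of order $0,\dots,L$ is the first derivative in the $l$th coordinate. So the frozen derivatives of the determinant of orders $2,\dots,L$ are zero.

Since $\varphi_0'=-\varphi_1$ and $\varphi_1'=\varphi_0-\varphi_2$, the frozen first derivative is $\mathrm{Id}$ times
$$\omega(dt,v)=\frac1b\det\begin{pmatrix}-F_1&F_0&F_1\\-S_1&S_0&S_1\\S_0-S_2&S_1&S_2\end{pmatrix}=\frac{S_0}b(F_0S_1-F_1S_0).$$
Write $\|A\|_2^2=\int\|A(\cdot,v)\|_V^2\,dv$. At $(P,\theta_0,a[A])$ we obtain
$$\begin{gathered}\nabla\Gamma=\iint A\,\omega(dt,v)\,dv+O(\|A\|_2),\qquad\nabla^m\Gamma=O(b^{1-m}\|A\|_2)\quad(2\le m\le L),\\P|\psi|^2=O(\|A\|_2^2),\end{gathered}\tag{B.1}$$
with constants that depend on the rectangle but not on $A$ or $b$. The last bound follows from Young's inequality, because the uncentred influence function is bounded by $K\int b^{-1}\bar\varphi((U-v)/b)\|A(\cdot,v)\|_V\,dv$.

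For the Gaussian kernel, $S_1=b\,\partial_vS_0$ and $F_1=b\,\partial_vF_0$. The quotient rule for Stieltjes integrals therefore gives, wherever $S_0>0$,
$$\omega(dt,v)=S_0(t)^2S_0(t-)\;d_t\{\partial_v\log S_0(t)\}.\tag{B.2}$$
For $m\in\{3,6\}$ set
$$c^{(m)}_s(t,v)=m\,1_{\{t\le s\}}\frac{S_0(s)^m}{S_0(t)^2S_0(t-)},$$
with value zero if $S_0(s)=0$. This function is monotone on $[0,s]$ and bounded by $m$. By (B.2),
$$\int c_s^{(m)}\,\omega(dt,v)=\partial_vS_0(s)^m.\tag{B.3}$$

We now distinguish two cases. Case 2 is the case where each rectangle $[0,s]\times I$ admits a constant $K$ with
$$\Big|\sum_i\int\chi_i'(u)S(t_i|u)^6\,du\Big|\le K\Big\|\sum_i|\chi_i|\Big\|_{L^2}\tag{B.4}$$
for all finite families of times $t_i\le s$ and smooth functions $\chi_i$ supported in the interior of $I$.

**Case 1: (B.4) fails on some rectangle.** Take $L=21$. Given a small $\varepsilon>0$, choose $t_i$ and $\chi_i$ with
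$$-\sum_i\int\chi_i'S(t_i|u)^6\,du=1,\qquad\Big\|\sum_i|\chi_i|\Big\|_{L^2}\le\varepsilon.$$
Put $\tau_b=\int_I\sup_{t\le s}|\partial_vS_0(t)^3|\,dv$.

If $\tau_b\le b^{-1/10}$, take $A=\sum_i\chi_ic^{(6)}_{t_i}\,\mathrm{Id}$. By (B.1), (B.3) and integration by parts,
$$\nabla\Gamma=\mathrm{Id}+O(\varepsilon)+o(1),\qquad P|\psi|^2=O(\varepsilon^2).$$
Logarithmic differentiation and $c^{(6)}_{t_i}\le6S_0(t_i)^3$ give $|\partial_vc_{t_i}^{(6)}|\le K\sup_{t\le s}|\partial_vS_0(t)^3|$. Hence i) holds.

If $\tau_b>b^{-1/10}$, choose a measurable $t(v)\le s$ at which $|\partial_vS_0(t)^3|$ is at least half its supremum. Let $\varsigma(v)$ be the sign of this derivative, and take
$$A=\tau_b^{-1}1_I(v)\,\varsigma(v)\,c^{(3)}_{t(v)}\,\mathrm{Id}.$$
Then $\|a[A]\|=O(b^{1/10})$, which gives i) and $P|\psi|^2=o(1)$. By (B.1) and (B.3), $\nabla\Gamma=c\,\mathrm{Id}+o(1)$ with $c\in[1/2,1]$.

In both situations, Taylor's formula, (B.1) and (A.1) give, for $\epsilon=|\theta-\theta_0|\le b^{1.05}$,
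$$|\nabla^2\Gamma(P,\theta,a[A])|\le K\sum_{m=2}^{21}b^{1-m}\epsilon^{m-2}+Kb^{-22}\epsilon^{20}\le K/b.$$
Multiplying the weight by $\nabla\Gamma(P,\theta_0,a[A])^{-1}$ proves the lemma in this case.

**Case 2: (B.4) holds on every rectangle.** Then each $S(t|\cdot)^6$ has a weak derivative $d_t\in L^2(I)$. By density, (B.4) bounds $\sum_i\int\chi_id_{t_i}$ for all $\chi_i\in L^2(I)$. Choosing $\chi_i$ with disjoint supports gives $\|\max_i|d_{t_i}|\|_{L^2}\le K$.

Apply monotone convergence over a countable dense set of times, including $\max\mathcal T$ if it exists, and use right-continuity in $t$. After changing $F$ on a null set of $u$, each rectangle has a function $\bar d\in L^2(I)$ with
$$\sup_{t\le s}|S(t|u')^6-S(t|u)^6|\le\int_u^{u'}\bar d,\qquad u<u'.$$
In particular, $S$ is continuous in $u$, uniformly on rectangles. If $S(s|\cdot)>0$ on $I$, then for all $h$
$$\int_I\sup_{t\le s}|S(t|v+h)-S(t|v)|\,dv\le K|h|.\tag{B.5}$$

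Let $\mathcal B$ be the linear span of the functions $\chi(u)1_{\{t\le s\}}$, where $s\in\mathcal T$ and $\chi$ is smooth with support in such an interval $I$. Define a linear functional on $\mathcal B$ by
$$\lambda(\chi1_{\{t\le s\}})=-\int\chi'(u)\log S(s|u)\,du.$$
For a matrix $B$ with entries in $\mathcal B$, take $L=1$ and $a=a[B/\{S_0(t)^2S_0(t-)\}]$. Property i) follows from (B.5). We claim that, as $b\to0$,
$$\begin{gathered}\sup_{|\theta-\theta_0|\le b}|\nabla^2\Gamma(P,\theta,a)|\le K/b,\qquad\nabla\Gamma(P,\theta_0,a)\to\lambda(B),\\P\psi_a\psi_a'\to\int BV^{-1}B'S^{-2}\,d\nu.\end{gathered}\tag{B.6}$$
Since $\Gamma$ and $\psi$ are linear in $B$, we may work on one rectangle satisfying (B.5) at a time.

*Second derivative.* The factor preceding $F(dt|u_1)S(t|u_2)S(t|u_3)$ in (4) is antisymmetric in $(x_1,x_2)$ for every $\theta$. We may therefore replace this measure by
$$G(dt)=F(dt|u_1)S(t|u_2)S(t|u_3)-F(dt|v)S(t|v)^2.$$
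Its total variation is at most two, and by (1)
$$\sup_{t\le s}|G[0,t]|\le K\sum_i\sup_{t\le s}|S(t|u_i)-S(t|v)|.$$
For $|\theta-\theta_0|\le b$, the second derivative of the remaining factor has $\|\cdot\|_V$ norm at most $Kb^{-5}\prod_i\bar\varphi((u_i-v)/b)$. Now (1) and (B.5) give the first claim in (B.6).

*First derivative.* By (B.2) and integration by parts, the frozen first derivative tends to $\lambda(B)$. It remains to bound the error caused by freezing. The substitution of $G$ is valid in the frozen expression too, since $\omega=0$ for a constant link.

The error is thus $b^{-1}$ times a finite sum of integrals against $G$. Each integrand contains a Gaussian function of $z$ times a polynomial, factors bounded in $\|\cdot\|_V$, and one increment
$$q(t,v+bz_i)-q(t,v)=\sqrt b\,z_i\{q(t,v+\sqrt b)-q(t,v)\}+\rho(t,v).$$
The first term on the right has $\|\cdot\|_V$ norm $O(\sqrt b\,|z_i|)$. By (1) and (B.5), it contributes $O(\sqrt b)$ to the error. By (2), $[\rho]\le K(1+z_i^2)b^{(1+\beta)/2}$. Using the total variation of $G$, the term $\rho$ contributes $O(b^{(\beta-1)/2})$. This proves the second claim.

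*Influence function.* Up to centring, $\psi_a(O)$ is obtained by replacing each row of (3) in turn by the contribution of $O$. Substitute $v=U-bz$. For fixed $z$, the population matrix converges in probability to
$$\begin{pmatrix}0&F(dt|U)&0\\0&S(t|U)&0\\0&0&S(t|U)\end{pmatrix}.$$
The convergence is uniform in $t\le s$, with the first row taken in cumulative form. The weights converge in the same sense, and all total variations stay bounded. By (1) and dominated convergence, $\psi_a$ converges in $L^2(P)$ to
$$\int\frac{Bf}{S(t|U)^2S(t-|U)}\big\{S(t|U)^2N(dt)-S(t|U)J(t)F(dt|U)\big\}=\int\frac{BV^{-1}(W-\mu)}{S(t|U)}M(dt).$$
Here we used $S(t|U)N(dt)-J(t)F(dt|U)=S(t-|U)M(dt)$. The martingale isometry gives the last claim in (B.6).

*Choice of $B$.* Let $\mathcal H=L^2(S^{-2}\operatorname{tr}V^{-1}\,d\nu)$. If $\lambda$ is unbounded for the norm of $\mathcal H$, take $B=B_0\,\mathrm{Id}$ with $\lambda(B_0)=1$ and $\|B_0\|_{\mathcal H}$ small. The limiting variance in (B.6) is then arbitrarily small.

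Otherwise the Riesz theorem gives $\lambda(B_0)=-\int B_0\,\ell\,S^{-1}d\nu$, with $\ell$ square integrable for $\nu$ on rectangles. This is (6) on the open set where $S(s|\cdot)>0$. Continuity and (7) extend it to $\mathcal U$. So $F$ has the score $\ell$.

Moreover, $\mathcal B$ is dense in $\mathcal H$. Indeed, if $h\perp\mathcal B$, then for each $s\in\mathcal T$
$$\int_{[0,s]}hS^{-1}\operatorname{tr}V^{-1}\,\Lambda(dt|u)=0\quad\text{for a.e. }u\text{ with }S(s|u)>0.$$
Since $\nu$ is carried by $\{S>0\}$, this forces $h=0$.

We may therefore let $B$ approximate $-\mathcal I_j^{-1}V\ell S1_{R_j}$ in $\mathcal H$. Then $\lambda(B)$ is arbitrarily close to $\mathrm{Id}$, and the limiting variance is arbitrarily close to $\mathcal I_j^{-1}$. Take $j$ large. For either choice of $B$, multiplying the weight by $\nabla\Gamma(P,\theta_0,a)^{-1}$ completes the proof. $\square$

## Appendix C. Proofs of Theorems 3 and 4

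**Proof of Theorem 3.** In a), take $\dot q_\alpha=\partial_uq^\theta_\alpha$. Taylor's formula shows that $H$ is bounded on bounded sets.

For b) we use Frostman's lemma (see [13]): a Borel set of positive three-dimensional Hausdorff measure carries a nonzero compactly supported measure $\sigma$ that gives mass at most $r^3$ to every ball of radius $r$. Fix any compactly supported $\sigma$ with this growth property.

Let $R_\theta f(u)=\int f(u-\theta'w,w)\,dw$, for $f\in L^2$ supported in $\mathcal X$. Its Fourier transform at $\xi$ is $\hat f(\xi,\xi\theta)$. Since $w$ is bounded, $\hat f(\xi,\cdot)=\hat f(\xi,\cdot)*\zeta$ for a fixed Schwartz function $\zeta$. Hence
$$\int|\hat f(\xi,\xi\theta)|^2\sigma(d\theta)\le K\iint|\hat f(\xi,y)|^2|\zeta(\xi\theta-y)|\,\sigma(d\theta)\,dy\le\frac K{(1+|\xi|)^3}\int|\hat f(\xi,y)|^2dy.$$
Let $\Delta_j$, $j\ge0$, be smooth Littlewood–Paley projections on $\mathbb R$, and put $\Delta_{j,m}=2^{-jm}\partial_u^m\Delta_j$ for $m=0,1,2$. Plancherel's theorem gives
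$$\int\|\Delta_{j,m}R_\theta f\|_{L^2}^2\,\sigma(d\theta)\le K2^{-3j}\|f\|_{L^2}^2.\tag{C.1}$$

We handle the supremum over time by the Rademacher–Menshov argument. Write $C$ as the quantile transform of a uniform variable $\Xi$, and set
$$f_y(x)=w^\alpha p(x)\,\mathbb P(\Xi>y|X=x),\qquad0\le y\le1.$$
Each $w^\alpha\pi_t$ equals some $f_y$ a.e., and $\|f_y-f_{y'}\|_{L^1}\le|y-y'|$.

At each dyadic level, the absolute values of the increments of $f_y$ sum to at most $p$. So their squared $L^2$ norms sum to at most $\|p\|_{L^2}^2$. Any $f_y$ is a sum of at most one increment from each of the levels $0,\dots,3j$, plus a remainder of $L^1$ norm at most $2^{-3j}$. The image of this remainder under $\Delta_{j,m}R_\theta$ is bounded by $K2^{-2j}/(1+|u|)$. Bounding the maximum at each level by a sum of squares, (C.1) shows that
$$E_{\alpha,j}(\theta)=\sum_{m\le2}\big[\Delta_{j,m}q^\theta_\alpha\big]\qquad\text{satisfies}\qquad\|E_{\alpha,j}\|_{L^2(\sigma)}\le K(j+1)2^{-3j/2}.$$
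Since $\beta<3/2$, the Borel function
$$H_*^2=\sum_\alpha2^{-|\alpha|}\Big(\sum_j2^{j\beta}E_{\alpha,j}\Big)^2$$
has $\int H_*^2\,d\sigma\le K$.

Suppose $H_*(\theta)<\infty$. Then the series $\sum_j\Delta_jq^\theta_\alpha$ and $\dot q_\alpha=\sum_j\partial_u\Delta_jq^\theta_\alpha$ converge uniformly in $t$ for a.e. $u$. The first equals $q^\theta_\alpha$ at rational $t$, hence at all $t$ by left-continuity. The first-order Taylor remainder of its $j$th term has norm $[\,\cdot\,]$ at most
$$K\min(2^{2j}h^2,\,2^j|h|)\,E_{\alpha,j}\le K|h|^\beta2^{j\beta}E_{\alpha,j}.$$
Therefore $H\le KH_*$.

The same bounds hold, with the same constant, for the translates of $\sigma$ by $2^{-m}e_l$. Consequently
$$H_*(\theta)^2+\sum_{l\le k}\sum_{m\ge1}m^{-2}H_*(\theta+2^{-m}e_l)^2$$
is finite $\sigma$-a.e., and A4 holds wherever it is finite. By Frostman's lemma, the set where it is infinite has three-dimensional Hausdorff measure zero. For $k\ge3$ such a set is Lebesgue null. $\square$

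**Proof of Theorem 4.** Let $\mathcal X$ be a ball, $C=\infty$, $Z\in\{0,1\}$ and $\mathbb P(Z=1|X)=m(U_\theta)$. Call $(\theta,p,m)$ *admissible* if $\theta$ is interior to $\Theta$, $p$ is continuous and positive on $\overline{\mathcal X}$, and $m:[-1,1]\to(0,1)$ is continuous and nonconstant on $U_\theta(\mathcal X)$. Admissibility is preserved under uniformly small continuous perturbations.

Suppose that $\check\theta_n-\theta=O_{\mathbb P}(r_n)$ for every admissible triple. We construct admissible triples $(\theta_j,p_j,m_j)$, with laws $P_j$, by induction.

Given a small $\varepsilon_j>0$, choose $\theta_{j+1}$ with $0<d_j=|\theta_{j+1}-\theta_j|\le\varepsilon_j$ such that
$$h=m_j(U_{\theta_j})-m_j(U_{\theta_{j+1}})\qquad\text{satisfies}\qquad|h|\le\varepsilon_j^2.$$
Choose $n_j\ge j$ so that $r_{n_j}\le d_j/j$ and the event $E_j=\{|\check\theta_{n_j}-\theta_j|\le d_j/4\}$ has probability at least $0.9$ under $P_j$. With $g(u)=\sqrt2\cos(\Omega u)$, put
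$$m_{j+1}=m_j+\varepsilon_jg,\qquad p_{j+1}\propto p_j\big\{1+g(U_{\theta_{j+1}})\,h/\varepsilon_j\big\}.$$

Let $\Omega$ be uniform on $[0,R]$ and let $R\to\infty$. The normalizing constant tends to one in probability, by the Riemann–Lebesgue lemma. For a.e. $(x_1,\dots,x_{n_j})$, the Kronecker–Weyl theorem shows that the values $g(U_{\theta_{j+1}}(x_i))$ become independent, with mean zero and variance one. For such a value $g$,
$$E\big\{(1+gh/\varepsilon_j)(m_j(U_{\theta_{j+1}})+\varepsilon_jg)\big\}=m_j(U_{\theta_j}).$$
So the $\Omega$-average of the joint density of $n_j$ observations converges a.e., and hence in $L^1$, to their density under $P_j$. Thus some value of $\Omega$ gives $E_j$ probability at least $0.8$ under $P_{j+1}$. Fix this value.

Step $j$ changes the triple and the law of one observation by $O(\varepsilon_j)$. Choose each $\varepsilon_j$ small enough, given the earlier steps, that the triples converge uniformly to an admissible $(\theta_0,p,m)$, with $|\theta_0-\theta_{j+1}|\le d_j/4$ and $\mathbb P(E_j)\ge0.7$ under the limit law for every $j$. On $E_j$,
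$$|\check\theta_{n_j}-\theta_0|\ge d_j/2\ge j\,r_{n_j}/2.$$
This contradicts $\check\theta_n-\theta_0=O_{\mathbb P}(r_n)$. $\square$
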